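# Optimal shifts of multivariate continuous treatments: Minimax rates under a Wasserstein budget and an unknown support

Claude

*Autonomous unpublished manuscript*

## Abstract

A regulator who can move a mixture of exposures only a limited distance wants to know the largest attainable health benefit. We study this optimum over all stochastic interventions that need no extrapolation, measuring effort by the exact Wasserstein distance given covariates. There are $q\ge2$ exposures and $p$ covariates, all variables are bounded, the outcome regression is $s$-Hölder with $s>2$, and the budget binds. The exposure support is unknown, depends on the covariates, and has a $\gamma$-smooth boundary with $\gamma\ge2$. The density is bounded, need not be continuous, and may vanish at the boundary to order at most $\alpha$. With $d=p+q$ and sufficiently large model constants, we prove that the minimax error for the optimal value is $n^{-\rho+o(1)}$, where
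$$
\rho=\min\Big\{\frac{s}{2s+1+\alpha},\ \frac{2(s-1)}{2s+d+\alpha},\ \frac{s}{d+\alpha},\ \frac{\gamma}{(1+\alpha)\gamma+d-1}\Big\}.
$$
No convexity or margin condition is needed. We also determine the minimax regret exponent for learning the policy at a fixed price of effort. If the optimal policy stays away from the boundary, our estimator is root-$n$ consistent and asymptotically normal when $s>2+d/2$, and efficient under nondegenerate noise. When $s<2+d/2$, no estimator attains the root-$n$ rate uniformly over such laws.

## 1 Introduction

Air quality policy acts on several correlated pollutants at once, and resources limit how far it can move them. The practical questions are which change does the most good, and how much good that is. Observational data can answer only for pollutant combinations that actually occur. These fill a small, covariate-dependent part of the exposure space, so the usual positivity assumption fails (Antonelli and Zigler, 2024).

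One response is to choose interventions that respect the support by construction. Incremental interventions do this by exponentially tilting the exposure distribution (Kennedy, 2019; Díaz and Hejazi, 2020; Schindl et al., 2024). Modified treatment policies instead move each unit from its natural exposure (Haneuse and Rotnitzky, 2013), as do the Wasserstein paths of Schindl and Wasserman (2025). These are easier to implement but can leave the support. Koo et al. (2026) bound the effect of a prespecified policy that does so, and show that projecting onto the boundary of a fixed region can destroy pathwise differentiability.

Huang et al. (2026) posed the optimization problem for mixtures: among interventions of the same Wasserstein size, find the best. They search over exponential tilts and replace the Wasserstein distance by its Gelbrich lower bound. Their minimax and normality results concern a fixed tilt. This leaves open what the best intervention is beyond tilts, and how accurately the optimized value can be estimated.

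Optimized values are difficult even for binary treatments. Ties can rule out regular estimation (Hirano and Porter, 2012; Luedtke and van der Laan, 2016), and fast rates usually rest on margin conditions (Audibert and Tsybakov, 2007). Optimization over a Wasserstein ball is well understood when the objective and its domain are known (Blanchet and Murthy, 2019; Gao and Kleywegt, 2023). Here both must be learned.

We optimize over every intervention that is absolutely continuous with respect to the observed exposure law. For smooth regressions, smooth unknown supports, densities with at most polynomial decay at the boundary, and a binding budget, we obtain three results:

- the minimax exponent for the optimal value (Theorem 2);
- the minimax regret exponent for the policy at a fixed price of effort (Theorem 3);
- the smoothness threshold for root-$n$ inference when the optimal policy avoids the boundary, with an efficient estimator above it (Theorem 4).

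To our knowledge, no estimation rates were previously available for this problem. The upper bounds use the fact that a unit's natural exposure acts as a random linear perturbation of its optimization problem. Such perturbations stabilize nonconvex minimizers, an idea from online learning (Agarwal et al., 2019; Suggala and Netrapalli, 2020), and here this replaces the margin condition. The lower bounds show that no further debiasing can improve the exponents.

## 2 Exposure Shifts under a Wasserstein Budget

We observe $n$ independent copies of $O=(X,W,Y)\sim P$, with covariates $X\in[0,1]^p$, exposures $W\in\mathbb R^q$, and an adverse outcome $Y$. Throughout, $p\ge0$, $q\ge2$ and $d=p+q$. Write $Z=(X,W)$, let $f$ be its density, and let $\mu(z)=\mathbb E[Y\mid Z=z]$.

### 2.1 Estimand

Under consistency and no unmeasured confounding, an intervention $g(\cdot\mid x)\ll f(\cdot\mid x)$ has mean outcome $\psi(g)=\mathbb E\int\mu(X,w)g(w\mid X)\,dw$. For a budget $c>0$, our estimand is
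$$
\Psi=\inf\Big\{\psi(g):\ g(\cdot\mid x)\ll f(\cdot\mid x),\ \ \mathbb E\,d_W^2\{f(\cdot\mid X),g(\cdot\mid X)\}\le c^2\Big\},
$$
where $d_W$ is the 2-Wasserstein distance.

Huang et al. (2026) compare marginal exposure laws. We use conditional laws because, once all interventions are allowed, a marginal distance would make it free to swap exposures between units. The two distances agree for tilts of Gaussian exposures with constant conditional covariance.

Restricting attention to tilts can lose the entire benefit. Suppose $X$ is uniform on $[0,1]$ and independent of $W$, and $\mu=(x-1/2)w_1$. Every tilt $g\propto e^{\delta^\top w}f$ has $\psi(g)=\mathbb EY=0$, whereas $\Psi<0$.

### 2.2 Assumptions

Fix $s>2$, $\gamma\ge2$, $\alpha\ge0$ and $L\ge1$. Let $\mathcal H^s$ be the functions on $\mathbb R^d$ whose partial derivatives of order less than $s$ are bounded by $L$, those of order $\lceil s\rceil-1$ being Hölder with exponent $s+1-\lceil s\rceil$ and constant $L$.

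Let $\mathcal B$ be the functions $b\in\mathcal H^\gamma$ such that, for each $x\in[0,1]^p$, the set $\{w:b(x,w)\ge0\}$ is a nonempty subset of $[-L,L]^q$, and $|\nabla_wb|\ge1/L$ wherever $|b|\le1/L$. Put $S(b)=\{(x,w):x\in[0,1]^p,\ b(x,w)\ge0\}$. A subscript $x$ denotes the section of a set at $x$.

**(A1) Smooth outcome regression.** $|Y|\le L$, and $\mu$ has a version in $\mathcal H^s$.

**(A2) Unknown support.** For some $b\in\mathcal B$, $f$ vanishes off $S=S(b)$, and $b^\alpha/L\le f\le L$ on $S$.

**(A3) Binding budget.** $\Psi\ge\Psi_\infty+1/L$, where $\Psi_\infty=\mathbb E\min_{v\in S_X}\mu(X,v)$.

Let $\mathcal P$ be the class of laws satisfying (A1)–(A3). The sections $S_x$ may be nonconvex or disconnected. The case $\alpha=0$ is the density condition in the normality theorem of Huang et al. (2026), while $\alpha>0$ also allows practical positivity violations.

### 2.3 Optimal Shifts

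For a price $\lambda>0$, define
$$
M_\lambda(x,w)=\min_{v\in S_x}\{\mu(x,v)+\lambda|v-w|^2\},\qquad D(\lambda)=\mathbb EM_\lambda(Z)-\lambda c^2,
$$
and let $T_\lambda(x,w)$ be a minimizer. Put $\Lambda=[\lambda_-,\lambda_+]=[1/(16qL^3),\,6L/c^2]$.

**Proposition 1.** *Let $P\in\mathcal P$. Each $T_\lambda$ is almost surely unique. The function $D$ is concave, with continuous derivative $D'(\lambda)=\mathbb E|T_\lambda-W|^2-c^2$. It attains its maximum, every maximizer $\lambda^*$ lies in the interior of $\Lambda$, and $T^*=T_{\lambda^*}$ satisfies*
$$
\mathbb E|T^*-W|^2=c^2,\qquad \Psi=D(\lambda^*)=\mathbb E\mu(X,T^*).
$$

This is standard Wasserstein duality adapted to our constraint, and Appendix A proves it. It says that the best stochastic interventions approximate a deterministic modified treatment policy that never leaves the support.

## 3 Estimation and Inference

Split the data into a pilot sample of size $m=\lceil n/\log n\rceil$ and a main sample of size $N=n-m$. Let $\mathbb P$ be the empirical measure of the main sample. The procedure never estimates the exposure density.

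### 3.1 Support and Outcome Regression

Let $\mathcal G$ be the class of intersections of a ball with a set $\{\pi\le0\}$, where $\pi$ is a polynomial of degree less than $\gamma$. Call $b'\in\mathcal B$ *compatible* if $S(b')$ contains every pilot point and
$$
\int_{G\cap S(b')}(b')^\alpha\le C_0\frac{\log m}{m}\quad\text{for every }G\in\mathcal G\text{ containing no pilot point.}
$$
Choose a compatible $\hat b$, or any element of $\mathcal B$ if there is none, and set
$$
\hat S=\{z\in S(\hat b):\hat b(z)\ge C_1\epsilon_n\},\qquad \epsilon_n=(\log m/m)^{\gamma/\{(1+\alpha)\gamma+d-1\}}.
$$
The constants $C_0,C_1$ are fixed in Lemma 5.

For the regression we use a multiscale fit in the style of Nemirovski (2000). Let $\hat\mu$ minimize over $u\in\mathcal H^s$ the pilot-sample criterion
$$
\max_A\ m_A^{-1/2}\Big|\sum_{Z_i\in A}\{Y_i-u(Z_i)\}\Big|.
$$
Here $A$ ranges over dyadic cubes with side in $[1/m,1]$ that contain $m_A\ge1$ pilot points.

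### 3.2 Calibrating the Policy

Let $\hat T_\lambda(x,w)$ minimize $\hat\mu(x,v)+\lambda|v-w|^2$ over $v\in\hat S_x$. On a grid of $n+1$ equally spaced points spanning $\Lambda$, choose $\hat\lambda$ to bring $\mathbb P|\hat T_\lambda-W|^2$ closest to $c^2$. Write $\hat T=\hat T_{\hat\lambda}$. Let $\mathbb Q$ be the empirical measure of the shifted main-sample points $(X_i,\hat T(Z_i))$.

### 3.3 Evaluating the Policy

We estimate $\mathbb Q\mu$ with minimax linear weights (Donoho, 1994; Armstrong and Kolesár, 2021; Hirshberg and Wager, 2021). With sums over the main sample, define
$$
B(\omega)=\sup_{\phi\in\mathcal H^s}\Big|\sum_i\omega_i\phi(Z_i)-\mathbb Q\phi\Big|,\qquad V(\omega)=B(\omega)^2+|\omega|^2.
$$
The estimator is
$$
\hat\Psi=\sum_i\hat\omega_iY_i,\qquad\hat\omega=\arg\min V.
$$

## 4 Efficiency and Minimax Rates

For a class $\mathcal Q$, let $\mathfrak R_n(\mathcal Q)=\inf_{\tilde\Psi}\sup_{P\in\mathcal Q}\{\mathbb E_P(\tilde\Psi-\Psi)^2\}^{1/2}$. Define
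$$
\rho_1=\frac{s}{2s+1+\alpha},\quad\rho_2=\frac{2(s-1)}{2s+d+\alpha},\quad\rho_3=\frac{s}{d+\alpha},\quad\rho_4=\frac{\gamma}{(1+\alpha)\gamma+d-1},
$$
and $\rho=\min_i\rho_i$. Constants $C$ depend only on $(p,q,s,\gamma,\alpha,c,L)$, and $L_0$ only on the first six of these. In Theorem 3, $\lambda$ takes the place of $c$.

### 4.1 Minimax Rate for the Optimal Value

**Theorem 2 (Minimax rate).** *Let $q\ge2$, $s>2$, $\gamma\ge2$, $\alpha\ge0$ and $c>0$.*

*(i) For all large $n$,*
$$
\sup_{P\in\mathcal P}\{\mathbb E_P(\hat\Psi-\Psi)^2\}^{1/2}\le C\Big\{n^{-\rho_1}+\Big(\frac{\log^2n}{n}\Big)^{\min(\rho_2,\rho_3,\rho_4)}\Big\}.
$$

*(ii) If $L\ge L_0$, then for every $\varepsilon>0$ and all large $n$,*
$$
\mathfrak R_n(\mathcal P)\ge\max\{n^{-\rho_1}/C,\ n^{-\rho-\varepsilon}\}.
$$

*Thus, for $L\ge L_0$, $\mathfrak R_n(\mathcal P)=n^{-\rho+o(1)}$. When $\rho_1$ is the unique minimum, $\mathfrak R_n(\mathcal P)\asymp n^{-\rho_1}$.*

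The proof is in Appendices B and D. Each exponent has its own source.

1. **Mass on the boundary.** If less pollution is always better, the policy sends a positive fraction of units to the edge of the support. This gives $\rho_1$, which is below $1/2$ but free of $p$ and $q$. The same exponent governs integrals over a known hypersurface when $\alpha=0$ (Chen and Gao, 2025), and univariate regression with a vanishing design density (Gaïffas, 2005).
2. **Learning the policy.** The rate $n^{-\rho_2}$ is the squared error for estimating $\nabla\mu$. It is forced by regressions whose concavity almost cancels the quadratic cost.
3. **Gaps in the data.** Near the boundary, observations are about $n^{-1/(d+\alpha)}$ apart. A rough density can hide changes in $\mu$ at that scale, which gives $\rho_3$.
4. **Learning the support.** The exponent $\rho_4$ is familiar from boundary estimation (Korostelev and Tsybakov, 1993; Härdle et al., 1995). Averaging along the boundary does not improve it.

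All four are needed. Take $\alpha=0$ and the dimensions of the application in Huang et al. (2026), $q=5$ and $p=22$. The choices $(s,\gamma)=(20,30),(12,30),(3,30),(20,2)$ make $\rho_1,\rho_2,\rho_3,\rho_4$ in turn the unique minimum.

### 4.2 Minimax Regret

To score a learned policy, fix a price $\lambda>0$ and charge unsupported exposures the worst possible outcome. Put $\bar\mu=\mu$ on $S$ and $\bar\mu=L$ elsewhere, and define
$$
\mathrm{Reg}(T)=\mathbb E\{\bar\mu(X,T(Z))+\lambda|T(Z)-W|^2-M_\lambda(Z)\}.
$$
The integrand is nonnegative.

**Theorem 3 (Minimax regret).** *Let $q\ge2$, $s>2$, $\gamma\ge2$, $\alpha\ge0$ and $L\ge L_0$. Over the laws satisfying (A1) and (A2),*
$$
\inf_{\tilde T}\sup_P\mathbb E_P\,\mathrm{Reg}(\tilde T)=n^{-\min(\rho_2,\rho_4)+o(1)},
$$
*and $\hat T_\lambda$ attains this rate.*

This exponent can exceed $1/2$. A nearly optimal policy can therefore be much easier to find than the optimal value is to estimate.

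### 4.3 Efficiency and Normality

Root-$n$ inference becomes possible when the optimal policy avoids the boundary.

**(A4) Interior optimum.** For some maximizer $\lambda^*$, all $(x,w)\in S$, and all $v\in S_x$ with $b(x,v)\le1/L$,
$$
\mu(x,v)+\lambda^*|v-w|^2\ge M_{\lambda^*}(x,w)+1/L.
$$

Let $\mathcal P^\circ$ be the class satisfying (A1)–(A4). Assumption (A4) places no restriction on ties between interior destinations.

**Theorem 4 (Root-$n$ threshold and efficiency).** *Let $q\ge2$, $s>2$, $\gamma\ge2$, $\alpha\ge0$ and $c>0$. Put $\rho^\circ=\min\{2(s-1)/(2s+d),\,s/d\}$.*

*(i) For large $n$, uniformly over $\mathcal P^\circ$, the root mean squared error of $\hat\Psi$ is at most $C\{n^{-1/2}+(\log^2n/n)^{\rho^\circ}\}$. If $L\ge L_0$, then $\mathfrak R_n(\mathcal P^\circ)=n^{-\min(1/2,\rho^\circ)+o(1)}$. Hence the root-$n$ rate is attained when $s>2+d/2$ and is unattainable when $s<2+d/2$.*

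*(ii) For $P\in\mathcal P^\circ$, $\lambda^*$ is unique, and the law of $(X,T^*)$ has a bounded density $r$ with respect to the law of $Z$. If $\operatorname{Var}(Y\mid Z)$ is bounded away from zero, the efficient influence function of $\Psi$, in the model with $L$ unspecified, is*
$$
\varphi(O)=r(Z)\{Y-\mu(Z)\}+\mu(X,T^*)+\lambda^*\{|T^*-W|^2-c^2\}-\Psi.
$$

*(iii) If $P\in\mathcal P^\circ$ and $s>2+d/2$, then $\hat\Psi-\Psi=n^{-1}\sum_{i=1}^n\varphi(O_i)+o_P(n^{-1/2})$. Consequently,*
$$
\sqrt n(\hat\Psi-\Psi)\rightsquigarrow\mathcal N(0,\operatorname{Var}\varphi).
$$

In the setting of (iii), substitute $N\hat\omega_i,\hat\mu,\hat T,\hat\lambda,\hat\Psi$ into $\varphi(O_i)$ and average the squares over the main sample. This estimates $\operatorname{Var}\varphi$ consistently and gives Wald intervals that account for the search over policies.

## 5 Discussion

Under (A1)–(A3), the best supported intervention within a Wasserstein budget can be learned and evaluated without assumptions on the shape of the outcome surface. When the regression and the boundary are smooth enough, the main obstacle is the mass that the policy places on the boundary. For $\alpha=0$ its cost is that of univariate nonparametric regression, however many pollutants there are.

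Several limitations remain. Outside the regimes governed by $\rho_1$ or $1/2$, we determine exponents but not subpolynomial factors, and the case $s=2+d/2$ is undecided. The estimator uses the model constants, and we make no claim about its computational cost. The model excludes sections $S_x$ with corners, and (A3) excludes the null of no exposure effect. Adaptive procedures and inference near that null are natural next problems.

## A Geometry of the Optimal Shift

In the appendices, $n$ is large, all selections are measurable, and $e_j$ is the $j$th exposure coordinate vector.

**Lemma 1 (Moving across the boundary).** *Let $b\in\mathcal B$, $x\in[0,1]^p$ and $0<t\le1/L$. If $b(x,w)\ge-t$, some $w'$ with $|w'-w|\le2Lt$ has $b(x,w')\ge t$. The same holds with $-b$ in place of $b$.*

*Proof.* Follow the unit-speed gradient flow of $\pm b(x,\cdot)$. While $|b|\le t$, the function increases at rate at least $1/L$. ∎

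In particular, $S_x$ is the support of $f(\cdot\mid x)$. The first bound in the next lemma is a version of the stability bound of Suggala and Netrapalli (2020), who treat exponential perturbations.

**Lemma 2 (Stability).** *Let $K\subset[-L,L]^q$ be nonempty and compact. Let $u_0,u_1$ be continuous on $K$, with $u_1-u_0$ $\epsilon$-Lipschitz. Let $v_i(w)$ minimize $u_i(v)+\lambda|v-w|^2$ over $K$. With integrals over $[-L,L]^q$ and $C=2q^2(2L)^q$,*
$$
\int|v_1-v_0|\,dw\le\frac{C\epsilon}{\lambda},
$$
$$
\int\{u_0(v_1)+\lambda|v_1-w|^2-u_0(v_0)-\lambda|v_0-w|^2\}\,dw\le\frac{C\epsilon^2}{\lambda}.
$$

*Proof.* By optimality of $v_1$, the second integrand is at most $\epsilon|v_1-v_0|$. It therefore suffices to prove the first bound. Put $\eta=\epsilon/(2\lambda)$ and
$$
H(w)=\max_{v\in K}\{w^\top v-|v|^2/2-u_0(v)/(2\lambda)\}.
$$
The point $v_0$ attains this maximum, and $v_1$ attains it to within $\eta|v_1-v_0|$. Using $v_1$ at $w+a$ and $v_0$ at $w-a$ gives
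$$
H(w+a)+H(w-a)-2H(w)\ge a^\top(v_1-v_0)-\eta|v_1-v_0|.
$$
Take $a=\pm te_j$ along the largest coordinate of $v_1-v_0$, with $t=2\sqrt q\,\eta$. Since $H$ is convex,
$$
\eta|v_1-v_0|\le\sum_{j=1}^q\{H(w+te_j)+H(w-te_j)-2H(w)\}.
$$
The slopes of $H$ in $w_j$ lie in $[-L,L]$, so the $j$th term integrates over $w_j\in\mathbb R$ to at most $2Lt^2$. Hence $\eta\int|v_1-v_0|\le q(2L)^qt^2$. ∎

Apply the lemma for each $x$ and use $f\le L$. The choice $u_1=u_0$ shows that minimizers are almost surely unique. The choice $u_1=(\lambda/\lambda')u_0$ gives
$$
\mathbb E|T_\lambda-T_{\lambda'}|\le C|1/\lambda-1/\lambda'|.\tag{1}
$$
Given the pilot sample, (1) also holds for $\hat T_\lambda$.

*Proof of Proposition 1.* The function $D$ is an infimum of affine functions and has supergradient $\mathbb E|T_\lambda-W|^2-c^2$. This is continuous by (1), so it is the derivative. Integrating $\mu(x,v)+\lambda|v-w|^2\ge M_\lambda(x,w)$ against optimal couplings gives $\Psi\ge D(\lambda)$, without using (A3).

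Next, let $T(x,w)\in S_x$ satisfy $\mathbb E|T-W|^2\le c^2$. Keep $W$ with probability $\eta$, and otherwise draw from $f(\cdot\mid X)$ conditioned on the ball of radius $\eta^2$ about $T$. This intervention is absolutely continuous and costs at most $(1-\eta)(c+\eta^2)^2\le c^2$ for small $\eta$. Letting $\eta\to0$ gives $\Psi\le\mathbb E\mu(X,T)$.

For $\lambda\le\lambda_-$,
$$
\mathbb E\mu(X,T_\lambda)\le\mathbb EM_\lambda\le\Psi_\infty+4qL^2\lambda\le\Psi-3/(4L).\tag{2}
$$
So $T_\lambda$ exceeds the budget, and $D'(\lambda)>0$. For $\lambda\ge\lambda_+$, we have $|T_\lambda-W|^2\le2L/\lambda<c^2$, so $D'(\lambda)<0$. At a zero $\lambda^*$ of $D'$, we obtain $\Psi\le\mathbb E\mu(X,T^*)=D(\lambda^*)\le\Psi$. ∎

**Lemma 3 (Curvature).** *Let $\lambda\in\Lambda$ and $\sigma_\lambda=\mathbb E[|T_\lambda-W|^2\,1\{b(X,T_\lambda)\ge1/L\}]$. For $|y|\le1/C$,*
$$
D(\lambda+y)\le D(\lambda)+D'(\lambda)y-\sigma_\lambda y^2/C.
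$$

*Proof.* Let $v=T_\lambda(x,w)$. Always $M_{\lambda+y}\le M_\lambda+y|v-w|^2$. If $b(x,v)\ge1/L$, then $\nabla_w\mu(x,v)=2\lambda(w-v)$, and $v+t(w-v)\in S_x$ for small $|t|$. Taylor's theorem at this competitor gives
$$
M_{\lambda+y}\le M_\lambda+|v-w|^2(y-2ty+Ct^2).
$$
Take $t=y/C$ and integrate. ∎

**Lemma 4 (Spread of the shifted law).** *Let $u\in\mathcal H^s$, $b'\in\mathcal B$, $0\le a\le1/L$ and $\lambda\in\Lambda$. Let $T(x,w)$ minimize $u(x,v)+\lambda|v-w|^2$ over $\{v:b'(x,v)\ge a\}$. Every cube $U$ of side $h\le1$ satisfies $P\{(X,T)\in U\}\le Ch^{d-1}$. If $T$ is almost surely interior to the feasible set, the bound is $Ch^d$.*

*Proof.* At $v=T(x,w)$, the Lagrange condition reads
$$
2\lambda(w-v)=\nabla_wu(x,v)-t\nabla_wb'(x,v).
$$
Here $t=0$ at interior points. Otherwise $0\le t\le C$, because $|\nabla_wb'|\ge1/L$. Both gradients are Lipschitz. So, for fixed $x$, the exposures sent into $U$ lie within $Ch$ of a segment of bounded length, or of a single point in the interior case. Their volume is at most $Ch^{q-1}$ or $Ch^q$, respectively. Integrate over $x$ and use $f\le L$. ∎

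## B Convergence Rates

### B.1 Pilot Estimators

**Lemma 5 (Support).** *For suitable $C_0,C_1$, with probability at least $1-m^{-3}$,*
$$
\{z\in S:b(z)\ge C\epsilon_n\}\subset\hat S\subset S.
$$

*Proof.* The class $\mathcal G$ has finite VC dimension. By the $\epsilon$-net theorem (Blumer et al., 1989), with probability at least $1-m^{-3}$, every $G\in\mathcal G$ with $P(G)>C\log m/m$ contains a pilot point. For large $C_0$, the true $b$ is then compatible.

Let $b,b'$ be any two compatible functions, and put
$$
\Delta=\max\Big\{0,\ \max_{S(b')}(-b),\ \max_{S(b)}(-b')\Big\}.
$$
Suppose $\Delta<t\le1/L$ and $b'(z)\le t$. Lemma 1 gives a point within $2Lt$ of $z$ at which $b'\le-t$, and therefore $b<0$. Thus, with $C_*=2\sqrt qL^2$,
$$
b'(z)\le t\ \Longrightarrow\ b(z)<C_*t,\tag{3}
$$
and symmetrically. It suffices to prove $\Delta\le C'\epsilon_n$. Indeed, with $C_1=2C_*C'$, the two inclusions then follow from (3) at $t=C_1\epsilon_n$ and at $t=2C'\epsilon_n$.

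*Reduction to the boundary.* By symmetry, suppose $\Delta=-b(z_0)>0$, where $z_0$ minimizes $b$ on $S(b')$. If $\Delta>1/(2L)$, then $b<0$ on a ball of fixed radius about $z_0$. This ball contains no pilot point, yet by Lemma 1 the integral of $(b')^\alpha$ over its intersection with $S(b')$ is bounded below. That contradicts compatibility for large $m$.

Hence $\Delta\le1/(2L)$. Then $\nabla_wb(z_0)\ne0$, which forces $b'(z_0)=0$. By (3), $|b|\le2C_*\Delta$ on $S(b')\cap\{b'=0\}$.

*An empty slab.* Some $j$ has $|\partial_{w_j}b'(z_0)|\ge1/(L\sqrt q)$. By the implicit function theorem, in a neighborhood of fixed size, $\{b'=0\}$ is a graph $y\mapsto z(y)$ over the other $d-1$ coordinates, with bounded $\gamma$-Hölder norm.

The function $\phi(y)=b(z(y))$ also has bounded $\gamma$-Hölder norm, and $\phi(y_0)=-\Delta$. Take a cube with vertex $y_0$ and side a fixed small multiple of $\Delta^{1/\gamma}$, oriented so that $x\in[0,1]^p$. On it $|\phi|\le C\Delta$. Taylor's theorem and equivalence of norms on polynomials give $|\nabla\phi|\le C\Delta^{1-1/\gamma}$ there. So, for a small constant $\eta$, we have $\phi\le-3\Delta/4$ on the subcube with vertex $y_0$ and side $\eta\Delta^{1/\gamma}$.

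Translate this piece of the graph along $\pm e_j$, in the direction of increasing $b'$, by all distances in $[\eta\Delta,2\eta\Delta]$. For small $\eta$, the resulting slab has $b\le-\Delta/2$ and $b'\ge\Delta/C$, and its volume is at least $\Delta^{1+(d-1)/\gamma}/C$.

Let $\pi$ be the Taylor polynomial of $b$ at $z_0$. For small $\eta$, the slab lies in a ball on which $|b-\pi|\le\Delta/8$. Intersect this ball with $\{\pi\le-\Delta/4\}$. The resulting $G\in\mathcal G$ contains the slab and has $b<0$, so it contains no pilot point. Compatibility of $b'$ gives
$$
\Delta^{\alpha+1+(d-1)/\gamma}\le C\log m/m.\qquad∎
$$

Fix the integer $k_0=4d\lceil s\rceil^2$, and let $h$ be small and dyadic. By Lemma 1, to each dyadic cube $U$ of side $h$ meeting $S$ we can attach a *block*. This is a cube made of $k_0^d$ dyadic cubes of side $h$, contained in $S\cap\{b\ge h\}$ and within $Ch$ of $U$. For a signed measure $\nu$, put
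$$
\|\nu\|_U=\sup\Big\{\int_U\pi\,d\nu:\ \deg\pi<s,\ \sup_U|\pi|\le1\Big\}\le|\nu|(U).
$$

**Lemma 6 (Local reproduction).** *Let $S'\subset S$. Suppose that, for each $U$ meeting $S'$, every small cube in its block contains at least $n_h\ge1$ points of a given sample.*

*(i) If $\phi/2\in\mathcal H^s$ and the sample averages of $\phi$ over these cubes are $O(h^s)$, then on $S'$ the function $\phi$ is $O(h^s)$ and has Lipschitz constant $O(h^{s-1})$.*

*(ii) For each signed measure $\nu$ on $S'$, there are weights with*
$$
\sup_{\phi\in\mathcal H^s}\Big|\sum_i\omega_i\phi(Z_i)-\nu\phi\Big|\le Ch^s|\nu|(S'),\qquad|\omega|^2\le\frac C{n_h}\sum_U\|\nu\|_U^2.
$$

*Proof.* Let $\deg\pi<s$, and write $\bar\pi_A$ for its sample average over a small cube $A$ in the block of $U$. By Markov's inequality for polynomials, the oscillation of $\pi$ on $A$ is at most half of its supremum norm on the block. That norm is therefore at most $2\max_A|\bar\pi_A|$. By equivalence of norms,
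$$
|\pi|+h|\nabla\pi|\le C\max_A|\bar\pi_A|\quad\text{within distance }h\text{ of }U.\tag{4}
$$

For (i), apply (4) to a Taylor polynomial of $\phi$. This gives $|\phi|+h|\nabla\phi|=O(h^s)$ within distance $h$ of $S'$. Use the gradient bound for pairs of points closer than $h$, and the uniform bound for other pairs.

For (ii), (4) and the Hahn–Banach theorem give coefficients with
$$
\int_U\pi\,d\nu=\sum_Aa_{U,A}\bar\pi_A\ \text{ for all }\pi,\qquad\sum_A|a_{U,A}|\le C\|\nu\|_U.
$$
Divide $a_{U,A}$ equally among the points in $A$, and sum over $U$. Taylor's theorem gives the first bound. The second holds because each $A$ belongs to boundedly many blocks. ∎

Each small cube of a block has probability at least $h^{d+\alpha}/L$. Consider a sample of size $n'\in\{m,N\}$. By Chernoff's bound, with probability at least $1-n^{-2}$ we may take
$$
n_h\ge n'h^{d+\alpha}/C,\qquad\text{provided }n'h^{d+\alpha}\ge C\log n.\tag{5}
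$$
For $S'=S^\circ:=S\cap\{b\ge1/(2L)\}$, statement (5) holds with $\alpha$ replaced by $0$.

By Hoeffding's inequality, the criterion of Section 3.1 at $u=\mu$ is at most $C\sqrt{\log m}$ with probability at least $1-m^{-3}$. The average of $\hat\mu-\mu$ over each cube $A$ is then $O(\sqrt{\log m/m_A})$. Apply Lemma 6(i) with $h\asymp(\log m/m)^{1/(2s+d+\alpha)}$, and again on $S^\circ$ with $\alpha=0$. With probability at least $1-C/n$,
$$
\begin{gathered}
\sup_S|\hat\mu-\mu|=o(1),\qquad
\mathrm{Lip}_S(\hat\mu-\mu)^2\le C(\log m/m)^{\rho_2},\\
\mathrm{Lip}_{S^\circ}(\hat\mu-\mu)^2\le C\Gamma_n^\circ,\qquad\Gamma_n^\circ:=(\log m/m)^{2(s-1)/(2s+d)}.
\end{gathered}\tag{6}
$$

### B.2 Upper Bounds in Theorems 2 and 3

Condition on a pilot sample satisfying Lemma 5 and (6). Put $\Gamma_n=(\log m/m)^{\min(\rho_2,\rho_4)}$.

*Control of the regret.* Since $\hat S\subset S$,
$$
\mathrm{reg}_\lambda(z):=\mu(x,\hat T_\lambda)+\lambda|\hat T_\lambda-w|^2-M_\lambda(z)\ge0.
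$$
By Lemmas 1 and 5, every point of $S_x$ is within $C\epsilon_n$ of $\hat S_x$. Restricting the true minimization to $\hat S_x$ therefore costs at most $C\epsilon_n$. Lemma 2 with $K=\hat S_x$ now gives
$$
P\,\mathrm{reg}_\lambda\le C\Gamma_n,\tag{7}
$$
uniformly for $\lambda$ in a compact subset of $(0,\infty)$. This step does not use (A3). The regret is bounded on the exceptional event, so (7) proves the upper bound in Theorem 3.

*Control of the budget.* We use Bernstein's inequality in the following form. For any polynomial number of fixed functions $0\le\phi\le C$, with probability at least $1-n^{-2}$, all satisfy
$$
\mathbb P\phi\le2P\phi+C\log n/n.\tag{8}
$$

At $\lambda_+$, (7) gives $P|\hat T_{\lambda_+}-W|^2\le3L/\lambda_+=c^2/2$. At $\lambda_-$, (2) and (7) give $P\mu(X,\hat T_{\lambda_-})\le\Psi-1/(2L)$. On the other hand,
$$
P\mu(X,\hat T_{\lambda_-})+\lambda^*\{P|\hat T_{\lambda_-}-W|^2-c^2\}\ge D(\lambda^*)=\Psi.
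$$
So the cost at $\lambda_-$ is at least $c^2+1/(2L\lambda_+)$.

By Hoeffding's inequality, the empirical costs at the endpoints lie on opposite sides of $c^2$. By (1) and (8), those at neighboring grid points differ by at most $C\log n/n$. Hence
$$
\big|\mathbb P|\hat T-W|^2-c^2\big|\le C\log n/n.
$$
Put $\mathbb D(\lambda)=\mathbb PM_\lambda-\lambda c^2$. Feasibility of $\hat T$ gives the left inequality below, and (7) and (8) give the right one:
$$
\max_\Lambda\mathbb D-C\log n/n\le\mathbb Q\mu\le\mathbb D(\hat\lambda)+C\Gamma_n.\tag{9}
$$

*Control of the empirical dual.* Since $M_\lambda-M_{\lambda'}=\int_{\lambda'}^\lambda|T_t-W|^2dt$, the Cauchy–Schwarz inequality gives
$$
|(\mathbb D-D)(\lambda)-(\mathbb D-D)(\lambda')|\le|\lambda-\lambda'|^{1/2}\xi_n,\tag{10}
$$
where $\xi_n^2=\int_\Lambda\{(\mathbb P-P)|T_t-W|^2\}^2dt$ has mean at most $C/n$. Thus $\mathbb E\sup_\Lambda|\mathbb D-D|^2\le C/n$. By (9),
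$$
|\mathbb Q\mu-\Psi|\le C\Gamma_n+\sup_\Lambda|\mathbb D-D|.
$$

*Control of the weights.* Take a dyadic
$$
h\asymp\max\{n^{-1/(2s+1+\alpha)},\ (\log n/n)^{1/(d+\alpha)}\},
$$
large enough for (5). Lemma 4 and (8), applied over all cubes and grid points, give $\max_U\mathbb Q(U)\le Ch^{d-1}$. So $\sum_U\mathbb Q(U)^2\le Ch^{d-1}$, and Lemma 6(ii) yields
$$
V(\hat\omega)\le C\{h^{2s}+(nh^{1+\alpha})^{-1}\}\le C\{n^{-2\rho_1}+(\log n/n)^{2\rho_3}\}.
$$

Condition on the pilot sample and all the $Z_i$. The mean squared error of $\hat\Psi$ for $\mathbb Q\mu$ is then at most $L^2V(\hat\omega)$. The exceptional events depend only on the conditioning variables and have total probability $O(1/n)$. On them, $V(\hat\omega)\le V(0)\le L^2$ and $|\mathbb Q\mu-\Psi|\le2L$. Combining these bounds proves Theorem 2(i). ∎

## C Efficiency and Normality

Let $P\in\mathcal P^\circ$.

*Localization.* Lemma 3 applies at $\lambda^*$ with $\sigma_{\lambda^*}=c^2$. Together with concavity, it gives
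$$
D(\lambda)\le\Psi-(\lambda-\lambda^*)^2/C\quad\text{on }\Lambda,\tag{11}
$$
so $\lambda^*$ is unique. By (9) and (11),
$$
(\hat\lambda-\lambda^*)^2\le C\{\Gamma_n+\sup_\Lambda|\mathbb D-D|\}.\tag{12}
$$

By (A4), Lemma 5 and (6), there is a constant $\eta>0$ such that $T_\lambda$ and $\hat T_\lambda$ both take values in $\{b>1/L\}$ whenever $|\lambda-\lambda^*|\le\eta$. Both then minimize their objectives over $S_x^\circ\subset\hat S_x$. By (12) and Chebyshev's inequality, $|\hat\lambda-\lambda^*|\le\eta$ with probability $1-O(1/n)$. On this event, Lemma 2 with $K=S_x^\circ$ improves $\Gamma_n$ to $\Gamma_n^\circ$ in (9) and (12).

The interior case of Lemma 4 and (8) give $\max_U\mathbb Q(U)\le Ch^d$ when $nh^d\ge C\log n$. Lemma 6(ii) on $S^\circ$ then gives $V(\hat\omega)\le C(h^{2s}+1/n)$. Taking $h\asymp(\log n/n)^{1/d}$ proves the upper bound in Theorem 4(i).

Lemma 4 also shows that the law $Q$ of $(X,T^*)$ has a bounded Lebesgue density. It is carried by $S^\circ$, where $f$ is bounded below. Hence $r$ is bounded and can be taken to vanish off $S^\circ$.

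*Pathwise derivative.* Suppose $\sigma^2(Z)=\operatorname{Var}(Y\mid Z)$ is bounded below. Consider the paths
$$
dP_t=\{1+ta(Z)\}\Big[1+t\phi(Z)\frac{Y-\mu(Z)}{\sigma^2(Z)}+t\,u(O)\Big]dP.
$$
Here $a$ is bounded with mean zero, $\phi$ is smooth with compact support, and $u$ is bounded with $\mathbb E(u\mid Z)=\mathbb E(Yu\mid Z)=0$. Their scores are dense in the mean-zero subspace of $L_2(P)$. For small $t$ the support is unchanged, the regression is $\mu+t\phi$, and the law remains in the model with a larger $L$.

By Lemma 2, uniformly on $\Lambda$, the dual function of $P_t$ equals
$$
D(\lambda)+t\,\mathbb E\{a(Z)M_\lambda(Z)+\phi(X,T_\lambda)\}+O(t^2).
$$
The coefficient of $t$ is continuous in $\lambda$ by (1), and $D$ has a unique maximizer. So the derivative of $\Psi(P_t)$ at zero is $\mathbb E\{aM_{\lambda^*}+r\phi\}$. This equals the inner product of $\varphi$ with the score, proving (ii).

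*Expansion of $\mathbb Q\mu$.* Now let $s>2+d/2$, so that $\Gamma_n^\circ=o(n^{-1/2})$. The improved form of (12) gives $\hat\lambda-\lambda^*=O_P(n^{-1/4})$. The improved form of (9), together with (10) and $D(\hat\lambda)\le D(\lambda^*)$, gives
$$
\mathbb Q\mu=\mathbb D(\lambda^*)+o_P(n^{-1/2}).\tag{13}
$$
Lemma 2, (1), (6) and (8) also give $\mathbb P|\hat T-T^*|=O_P(n^{-1/4})$.

*Comparison weights.* Take a dyadic $h\asymp n^{-1/(2s)}/\log n$. Then
$$
h^s=o(n^{-1/2}),\qquad nh^d/\log n\to\infty,\qquad n^{-1/4}=o(h).
$$
Let $\mathbb Q^*$ be the empirical measure of the points $(X_i,T^*(Z_i))$. The signed measure $\mathbb Q^*-r\mathbb P$ is an average of independent centered terms. Expanding in a polynomial basis on each cube gives
$$
\mathbb E\sum_U\|\mathbb Q^*-r\mathbb P\|_U^2\le C/n=o(h^d).
$$

Next, $\max_U\|\mathbb Q-\mathbb Q^*\|_U=O_P(h^d)$. Separate the units according to whether their two destinations share a cube. For any $\varepsilon\in(0,1)$, this gives
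$$
\sum_U\|\mathbb Q-\mathbb Q^*\|_U\le\frac{C\,\mathbb P|\hat T-T^*|}{\varepsilon h}+2\,\mathbb Q^*\{\text{points within }\varepsilon h\text{ of a cube face}\}.
$$
The first term is $o_P(1)$ and the second has mean $O(\varepsilon)$, so the sum is $o_P(1)$. It follows that $\sum_U\|\mathbb Q-r\mathbb P\|_U^2=o_P(h^d)$.

Lemma 6(ii) for $\nu=\mathbb Q-r\mathbb P$ now gives weights $\omega'$ with $N|\omega'|^2=o_P(1)$. The weights $\omega_i=r(Z_i)/N+\omega_i'$ have $B(\omega)\le Ch^s$. Therefore
$$
NV(\hat\omega)\le NV(\omega)=Pr^2+o_P(1).
$$

*Asymptotic conclusion.* In particular $B(\hat\omega)=o_P(1)$. For fixed smooth compactly supported $\phi$, we obtain $\sum_i\hat\omega_i\phi(Z_i)=P(r\phi)+o_P(1)$. Consequently,
$$
\begin{aligned}
NB(\hat\omega)^2+\frac1N\sum_i\{N\hat\omega_i-\phi(Z_i)\}^2
&=NV(\hat\omega)-2\sum_i\hat\omega_i\phi(Z_i)+\mathbb P\phi^2\\
&\le P(r-\phi)^2+o_P(1).
\end{aligned}
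$$
Let $\phi\to r$ in $L_2(P)$. Then $B(\hat\omega)=o_P(n^{-1/2})$ and $N^{-1}\sum_i\{N\hat\omega_i-r(Z_i)\}^2=o_P(1)$.

The weights do not depend on the main-sample outcomes. Chebyshev's inequality, applied conditionally, gives
$$
\hat\Psi-\mathbb Q\mu=\mathbb P[r(Y-\mu)]+o_P(n^{-1/2}).
$$
Adding (13) and using $m/n\to0$ proves (iii). Each substituted quantity in the variance estimator converges in empirical $L_2$, and all but the weights are bounded. This proves its consistency. ∎

## D Minimax Lower Bounds

We use priors with matching moments (Lepski et al., 1999). Perturbing the density and regression together follows Robins et al. (2009), and hiding empty cells is analogous to Wu and Yang (2019).

Multiplying the exposures by $c/c'$ converts a budget $c'$ into $c$ without changing the optimal value. If $c'$ stays in a fixed compact subset of $(0,\infty)$, this changes the constants in (A1)–(A4) by bounded factors. We may therefore use any such budgets. The same rescaling reduces Theorem 3 to $\lambda=1$.

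### D.1 Base Laws

Let $\iota$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Define the convex function $\vartheta(y)=\int_0^{|y|}2t\,\iota(t)\,dt$. For $\kappa\in(0,1]$, put
$$
b_0=w_1-\vartheta(|w|/10),\qquad\mu_0=2w_1+(1-\kappa)\{\vartheta(w_2)-w_2^2\}.
$$
The set $K=\{b_0\ge0\}$ is compact and convex, and agrees with $\{w_1\ge0\}$ inside the ball of radius 10. Modify both functions far from $K$ so that they and their derivatives are bounded, keeping $b_0\le-1$ there.

Under $P_0$, let $f_0\propto b_0^\alpha$ on $S_0=[0,1]^p\times K$. Let $Y=\pm y_0$ with conditional mean $\mu_0$, for a constant $y_0\ge2\sup_K|\mu_0|+2$. Then (A1) and (A2) hold uniformly in $\kappa$.

Write $M^0,T^0$ for the minimum and minimizer at $\lambda=1$, and put $|v|_\kappa^2=\kappa v_2^2+\sum_{i\ne2}v_i^2$. Strong convexity gives
$$
\mu_0(v)+|v-w|^2-M^0\ge|v-T^0|_\kappa^2,\qquad v\in K.\tag{14}
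$$
The first-order conditions give
$$
T^0=\big((w_1-1)_+,\ w_2/\kappa,\ w_3,\dots,w_q\big)
$$
whenever either side lies in the open unit ball. If $v\in K$ also lies in that ball, then
$$
\mu_0(v)+|v-w|^2-M^0=2(1-w_1)_+v_1+|v-T^0|_\kappa^2.\tag{15}
$$

Let $R=[0,1]^p\times\{|w-4e_1|\le1\}$. Units in $R$ move at least distance 1, to points with $b_0\ge2$ and norm below 10. Moving a further $-2e_1$ would stay in $K$ and lower $\mu_0$ by 4. Hence three quantities are bounded below uniformly in $\kappa$: the cost $\mathbb E_0|T^0-W|^2$, the constant $\sigma_1$ of Lemma 3, and the gap $\mathbb E_0\mu_0(T^0)-\min_K\mu_0$.

All perturbations below change $D(1)$ and $\Psi_\infty$ by $o(1)$, and use a squared budget $\mathbb E_0|T^0-W|^2+o(1)$. Since $\Psi\ge D(1)$, they satisfy (A3) with a fixed constant.

### D.2 Two-Point Construction

Take $\kappa=1$ and $c^2=\mathbb E_0|T^0-W|^2$, so that $\lambda^*=1$ under $P_0$. Let $\beta_*$ be smooth with $1_{[-1,1]}\le\beta_*\le1_{[-2,2]}$. Obtain $P_1$ by adding $h^s\beta_*(w_1/h)$ to the regression. Since $b_0\le w_1$, we have $\chi^2(P_1,P_0)\le Ch^{2s+1+\alpha}$.

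No unit's minimum decreases. For units with $|w|\le1/2$, (14) shows that it increases by at least $\min(h^s,h^2)=h^s$. Weak duality gives $\Psi(P_1)\ge\Psi(P_0)+h^s/C$. Le Cam's two-point inequality with $h=n^{-1/(2s+1+\alpha)}$ yields $\mathfrak R_n(\mathcal P)\ge n^{-\rho_1}/C$.

### D.3 Three Families of Perturbations

Choose $J\asymp h^{1-d}/\log n$ centers $z_j$ in $[1/4,3/4]^p\times\{w_1=0,\ |w|\le1/4\}$, with minimum separation of larger order than $h$. Let $\beta$ be the $d$-fold product of $\beta_*$, and put $\beta_j=\beta((\cdot-z_j)/h)$. Let $A_j$ be the cube of side $4h$ centered at $z_j$.

For $t\in[0,1]^J$, define $P_t$ in one of three ways. Each has an amplitude $a$ and an information scale $I$.

**Policy family.** Take $\kappa=h^{s-2}/\tau$, with a constant $\tau\ge1$ chosen later. Set $f_t=f_0$ and $\mu_t=\mu_0+h^s\sum_jt_j\beta_j$. Here $a=h^s$ and $I=h^{2s+d+\alpha}$.

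**Design family.** Take $\kappa=1$. Set $f_t=(1+t_j)f_0$ on $A_j$ and $\mu_t=\mu_0+h^s\sum_jt_j\beta_j/(1+t_j)$. Here $a=h^s$ and $I=h^{d+\alpha}$.

**Support family.** Take $\kappa=1$, $\mu_t=\mu_0$ and $t_j\in[0,1/2]\cup\{1\}$. Set $f_t=(1-t_j)f_0$ on $\{0\le w_1<h^\gamma\beta_j\}$. The support is that of $b_0-h^\gamma\sum_{j:t_j=1}\beta_j$. Here $a=h^\gamma$ and $I=h^{(1+\alpha)\gamma+d-1}$.

To restore total mass, split $R$ into $J$ sets of equal probability. Multiply $f_0$ on the $j$th set by the constant that offsets the change in $A_j$. This constant is affine in $t_j$ and equals $1+o(1)$. Elsewhere $f_t=f_0$.

All these laws satisfy (A1) and (A2) with a constant independent of $\tau$. In each family both $f_t$ and $f_t\mu_t$ are affine in $t$. The density of $O$ therefore has the form
$$
\ell_t=\ell_0+\sum_jt_j\dot\ell_j,\qquad\int\dot\ell_j=0,\qquad\int\dot\ell_j^2/\ell_0\le CI,\tag{16}
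$$
where the $\dot\ell_j$ have disjoint supports.

**Lemma 7 (Matching moments).** *Let $\Pi_0,\Pi_1$ be laws on the allowed values of $t_j$ with the same first $k$ moments, and suppose $nI\to0$. The mixtures $\int P_t^{\otimes n}\,d\Pi_i^{\otimes J}(t)$, $i=0,1$, are within total variation distance $J(CnI)^{(k+1)/2}$.*

*Proof.* Change the prior one coordinate at a time. Fix all coordinates except $t_j$, and let $\bar\ell$ be the density at $t_j=0$. The likelihood ratio with respect to $\bar\ell^{\otimes n}$ is $\sum_lt_j^l\Sigma_l$, where $\Sigma_l$ is the $l$th elementary symmetric polynomial in the variables $\dot\ell_j(O_i)/\bar\ell(O_i)$.

These variables are independent and centered, so $\mathbb E\Sigma_l^2\le(CnI)^l$. The terms with $l\le k$ cancel between the priors. Sum the remaining $L_1$ bounds over $l$ and $j$. ∎

Write $M^t,T^t$ for the minimum and minimizer under $P_t$ at $\lambda=1$. From here on, error terms may depend on $\tau$.

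**Lemma 8 (Effect on the objective).** *In each family there is $\theta\asymp\kappa a/\log n$ such that, uniformly in $t$,*
$$
\int(M^t-M^0)f_t=\theta\Big\{\frac1J\sum_jF(t_j)+o(1)\Big\},\qquad\Big(\int|T^t-T^0|f_t\Big)^2=o(\theta).
$$
*For the policy, design and support families, $F(t)$ is $\Phi(\tau t)$, $t/(1+t)$ and $1\{t=1\}$, respectively. Here*
$$
\Phi(t)=\int\min_{y\in\mathbb R}\{y^2+t\beta(\zeta+ye_2)\}\,d\zeta,
$$
*with $\zeta$ ranging over the hyperplane $\{w_1=0\}\subset\mathbb R^d$.*

*Proof.* Let $E_j=\{z\in S_0:(x,T^0)\in A_j\}$, so that $P_0(E_j)\asymp\kappa h^{d-1}$. The perturbations only raise the regression or remove destinations, and only inside the $A_j$. Hence $M^t=M^0$ and $T^t=T^0$ off $\bigcup_jE_j$.

On $E_j$, use the competitor $T^0$, or $T^0+h^\gamma e_1$ in the support family. With (14), this gives
$$
\kappa|T^t-T^0|^2\le M^t-M^0\le Ca.
$$
Thus $(\int|T^t-T^0|f_t)^2\le C(Jh^{d-1})^2\kappa a$, which is the second claim.

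Also $|T^t-T^0|=O(h)$, so on $E_j$ the minimum depends only on $t_j$. Since $\int_{E_j}|f_t-f_0|=O(h)P_0(E_j)$, we may replace $f_t$ by $f_0$ in the first claim.

*Policy and design families.* Discard the units of $E_j$ with $w_1>1-h$, which form a fraction $O(h)$. For the rest, write $(x,T^0)=z_j+h\zeta$. The perturbation has slope $O(h^{s-1})=o(h)$, so (15) shows that $T^t_1=0$. Substituting $v=T^0+hy$ in the policy family gives
$$
\frac{M^t-M^0}{\kappa h^2}=\min_{y:\,y_1=0}\Big\{y_2^2+\kappa^{-1}\sum_{i\ge3}y_i^2+\tau t_j\beta(\zeta+y)\Big\}.
$$
As $\beta$ is Lipschitz, this differs from the integrand of $\Phi(\tau t_j)$ by $O(\kappa)=o(1)$. In the design family, the same substitution gives
$$
M^t-M^0=h^s\{t_j\beta(\zeta)/(1+t_j)+O(h^{s-2})\}.
$$
Integrate, using $f_0\,dz\propto\kappa h^{d-1}w_1^\alpha\,dw_1\,d\zeta$.

*Support family.* If $t_j\le1/2$, no destination in $A_j$ is removed, and $M^t=M^0$ on $E_j$. Let $t_j=1$, and take a unit with $w_1\le1/2$ and $|\zeta|_\infty\le1/2$. A feasible $v$ has either $|v-T^0|\ge h/2$ or $v_1\ge h^\gamma$. By (14) and (15), $M^t-M^0\ge h^\gamma/4$. So $\int_{E_j}(M^t-M^0)f_0\asymp h^{d-1+\gamma}$. By translation invariance, this integral does not depend on $j$. ∎

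### D.4 Proof of Theorem 2(ii)

Since $\rho_1<1/2$, it remains to treat those $\rho_i$, $i\in\{2,3,4\}$, that are below $1/2$. Use the corresponding family. Fix a small $\varepsilon>0$ with $(1+\varepsilon)\rho_i<1/2$, and choose $h$ so that $I=n^{-1-\varepsilon}$. Then
$$
\theta\asymp n^{-(1+\varepsilon)\rho_i}/\log n\gg n^{-1/2}.
$$
Because $J$ is polynomial in $n$, we can fix $k\ge1$ so large that the bound in Lemma 7 tends to zero.

*Choice of priors.* The integrand of $\Phi$ vanishes unless $|\zeta|_\infty\le2$. It is at most 4, because some $|y|\le2$ steps off the bump. So $\Phi$ is bounded on $[0,\infty)$, while $\Phi(0)=0<\Phi(1)$. It is therefore not a polynomial. Choose $\tau$ so that it agrees with no polynomial of degree at most $k$ on $[0,\tau]$. The other two functions $F$ are also not polynomials on their domains.

In each case, some divided difference of $F$ on $k+2$ points is nonzero. Its normalized positive and negative parts are probability measures $\Pi_0,\Pi_1$. They have the same first $k$ moments, and $\Pi_0F\ne\Pi_1F$.

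*Separation of the values.* The prior mean $\bar f$ of $f_t$ is the same under both priors. Use the common budget $c_n^2=\int|T^0-w|^2\bar f$. The dual function $D_t$ of $P_t$ satisfies
$$
\begin{aligned}
D_t(1)&=\int\mu_0(T^0)\bar f+\int M^0(f_t-\bar f)+\int(M^t-M^0)f_t,\\
D_t'(1)&=\int|T^0-w|^2(f_t-\bar f)+O\Big(\int|T^t-T^0|f_t\Big).
\end{aligned}
$$
Under either prior, the two integrals against $f_t-\bar f$ are centered. Their variance is at most $C\sum_j\|\dot\ell_j\|_1^2$. By (16), Cauchy–Schwarz and disjointness of the supports, this is at most $CI\le C/n$.

Moreover $D_t'(1)=o(1)$ uniformly in $t$, and the units in $R$ keep $\sigma_1$ bounded below. Lemma 3 and concavity give
$$
0\le\Psi(P_t)-D_t(1)\le CD_t'(1)^2.
$$
Lemma 8 and the law of large numbers now show that, under $\Pi_l^{\otimes J}$,
$$
\Psi(P_t)=\int\mu_0(T^0)\bar f+\theta\{\Pi_lF+o_P(1)\},\qquad l=0,1.
$$
An estimator with worst-case error $o(\theta)$ along a subsequence would distinguish the two mixtures, contradicting Lemma 7. Since $\varepsilon$ is arbitrary and the model constants do not depend on it, Theorem 2(ii) follows. ∎

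### D.5 Lower Bound in Theorem 3

Use the policy family with $\tau=8$, or the support family. Let $t$ be uniform on $\{0,1\}^J$, and take $I=1/n$. By (16), the $n$-sample laws for neighboring $t$ have total variation distance bounded away from 1.

Consider a unit in $E_j$ with $1/4\le w_1\le1/2$ and $|\zeta|_\infty\le1/2$. Such units have the same density under every $P_t$, and total probability of order $\kappa h^{d-1}$. We claim that every destination $v$ has regret at least $a/C$ under one of $t_j=0$ and $t_j=1$. Unsupported destinations have regret at least 1 for large $L$, so suppose $v$ is supported under both.

- If $|v-T^0|\ge h/2$, its regret under $t_j=0$ is at least $\kappa h^2/4$, by (14).
- Otherwise, in the policy family, its objective under $t_j=1$ is at least $M^0+8\kappa h^2$. Stepping off the bump achieves at most $M^0+4\kappa h^2$.
- Otherwise, in the support family, $v_1\ge h^\gamma$. Its regret under $t_j=0$ is at least $h^\gamma$, by (15).

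Summing the two-point bounds over $j$, as in Assouad's lemma, shows that the Bayes regret is at least $J\kappa h^{d-1}a/C$. This is of order $n^{-\rho_2}/\log n$ and $n^{-\rho_4}/\log n$ in the two families. ∎

### D.6 Lower Bound in Theorem 4(i)

Change the base law as follows. Take $b_0=900-|w|^2$, let $f_0$ be uniform, and add $100\,\vartheta(|w|/10)$ to $\mu_0$. Inequality (14) and the lower bounds supplied by $R$ are unchanged. In the unit ball, $T^0=(w_1-1,w_2/\kappa,w_3,\dots,w_q)$, and (15) holds without its first term.

Place $J\asymp h^{-d}/\log n$ centers in $[1/4,3/4]^p\times\{|w|\le1/4\}$. Use the policy and design families, which now have $I=h^{2s+d}$ and $I=h^d$. Here $P_0(E_j)\asymp\kappa h^d$. The sets $E_j$ avoid all the cubes and $R$, so $f_t=f_0$ on them. Lemma 8 holds with $\zeta$ ranging over $\mathbb R^d$, and with $y_1$ treated like $y_3,\dots,y_q$. Section D.4 then gives the exponents $2(s-1)/(2s+d)$ and $s/d$, whenever they are below $1/2$. Adding the constant $n^{-1/2}$ to $\mu_0$ gives the two-point bound $n^{-1/2}/C$.

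It remains to check (A4). By Lemma 3, every maximizer satisfies $\lambda^*=1+o(1)$. If $29\le|v|\le30$, move $v$ one unit toward the origin. This lowers the regression by at least $2|v|-7\ge51$ and raises $|v-w|^2$ by at most 3. So all these laws belong to $\mathcal P^\circ$ for large $L$. ∎
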